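# At Fixed Depolarising Noise, One Measurement on $\Theta(n\sqrt d+(nd)^{2/3})$ Copies Matches Every Measurement on $n$ Copies under Least Squares Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum system must often be measured before one knows how the data will be used. Under least-squares loss, only classical parameterised states have a measurement that is at least as good as all others. We show that, for noisy states, this obstruction can be removed with additional copies, and we determine how many. A single measurement on $k\ge150\max\{n\lambda^{-1/2},(n/\lambda)^{2/3}\}$ copies is at least as good as every measurement on $n$ copies, for every finite-dimensional parameterised state whose eigenvalues are all at least $\lambda>0$. The comparison is exact and holds for every $n$, every estimator and every parameter value. The measurement depends on neither the model nor a prior. For $d$-dimensional states with depolarising noise of fixed strength in $(0,1/2]$, we prove that order $n\sqrt d+(nd)^{2/3}$ copies are both sufficient and necessary. For weak noise and large $n$, the factor $\lambda^{-1/2}$ is optimal among model-independent measurements up to a logarithm. Finally, without additional copies, the multiplicative error of every measurement on $n$ copies of a non-classical state grows exponentially with $n$.

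## 1 Introduction

The best way to measure a quantum state usually depends on what one wants to learn and on what one already believes. In local estimation it depends on the approximate value of the parameter, and in Bayesian estimation it depends on the prior [2]. Salmon, Strelchuk and Arvidsson-Shukur [1] asked when one measurement is best whatever estimator is later applied to its outcome. For least-squares loss and a convex parameter space, they proved that this happens only if all the states commute. They left open when approximately optimal measurements exist, especially if many copies are available.

The known positive results restrict the task. Collective measurements come within a factor of two of the quantum Cramér–Rao bound [3], but that statement is local and asymptotic. Its Bayesian counterpart uses a measurement built from the prior [4]. An exactly optimal measurement exists for unitarily invariant questions about the spectrum [5]. The closest results to ours are the unbiased tomography algorithms of Refs. [6, 7, 8], whose second-moment formulas control the estimation of every single-copy observable. A general strategy on $n$ copies, however, is described by $n$-copy observables.

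In this paper, we compare one fixed measurement with all such strategies at once. We keep the exact comparison of risks from Ref. [1], but allow the fixed measurement more copies. If the eigenvalues of the states are at least $\lambda>0$, we prove that the tomography measurement of Pelecanos, Spilecki, Tang and Wright [8] matches every $n$-copy strategy. Once $n\ge\lambda^{-1/2}$, it needs only $O(\lambda^{-1/2})$ times as many copies. We then prove lower bounds for arbitrary measurements. At fixed depolarising noise they match the upper bound for all $n$ and $d$, up to constant factors. Lastly, we show that the multiplicative notion of approximate optimality from Ref. [1] fails exponentially for many copies of any non-classical state.

## 2 Technical Background

Let $\rho(\theta)$, $\theta\in\Theta\subseteq\mathbb R^N$, be a parameterised state on $\mathbb C^d$, where $d\geq2$. It is classical if all its values commute. A strategy on $n$ copies is a generalised measurement $F$ on $\rho(\theta)^{\otimes n}$ together with an estimator $\hat\theta_F$. Its risk is
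$$R(\hat\theta_F,\theta)=\mathbb E\|\hat\theta_F-\theta\|^2 .$$
Measurements may have continuous outcomes. Estimators take values in $\mathbb R^N$. If $\Theta$ is closed and convex, projecting them onto $\Theta$ can only lower the risk.

We say that a measurement $M$ on $k$ copies is **$n$-optimal** if, for every strategy $(F,\hat\theta_F)$ on $n$ copies, there is an estimator $\hat\theta_M$ with
$$R(\hat\theta_M,\theta)\le R(\hat\theta_F,\theta)\quad\text{for all }\theta\in\Theta. \tag{1}$$
For $k=n$, this is optimality in the sense of Ref. [1]. For every prior, an $n$-optimal measurement has Bayes risk no larger than that of the best $n$-copy strategy for that prior.

For $0<\lambda\le1/d$, let $\mathcal S_\lambda$ be the set of states with $\rho\ge\lambda\mathbb 1$, and put $p=d\lambda$. These are exactly the outputs $(1-p)\sigma+p\mathbb 1/d$ of depolarising noise of strength $p$. Every compact family of full-rank states lies in some $\mathcal S_\lambda$.

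For operators on $j$ copies, we use the inner product
$$\langle X,Y\rangle_\rho=\operatorname{Tr}\big[X^\dagger\sqrt\rho^{\,\otimes j}\,Y\sqrt\rho^{\,\otimes j}\big],$$
with norm $\|X\|_\rho$. For Hermitian $X$, the arithmetic–geometric mean inequality gives $\|X\|_\rho^2\le\operatorname{Tr}(X^2\rho^{\otimes j})$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $(k)_j=k!/(k-j)!$.

## 3 Optimal Measurements with Additional Copies

In Appendix B we define a measurement $W_k$ on $k$ copies that depends only on $k$ and $d$. It measures the number $r$ of rows of the Young diagram of the copies, and then performs the pretty good measurement for random states of rank $r$. This is the quasi-purification measurement of Ref. [8], which builds on Refs. [9, 10].

**Theorem 3.1.** *Suppose that*
$$k\ge150\max\big\{n\lambda^{-1/2},\ (n/\lambda)^{2/3}\big\}. \tag{2}$$
*Then $W_k$ is $n$-optimal under least-squares loss for every parameterised state with values in $\mathcal S_\lambda$.*

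No regularity of $\rho(\theta)$ is required, and the number of parameters is arbitrary. The theorem follows from a statement about observables.

**Theorem 3.2.** *For $n\le k$, there is a linear map $A\mapsto\hat A$ from observables on $n$ copies to real functions of the outcome of $W_k$, with $\hat{\mathbb 1}=1$, such that:*

*(i) $\mathbb E_\rho\hat A=\operatorname{Tr}(A\rho^{\otimes n})$ for every state $\rho$.*

*(ii) $\mathbb E_\rho\hat A^2\le\|A\|_\rho^2\le\operatorname{Tr}(A^2\rho^{\otimes n})$ whenever $\rho\in\mathcal S_\lambda$ and (2) holds.*

Thus all $n$-copy observables, commuting or not, can be estimated from one outcome. The estimates have no bias, and no more variance than a direct measurement of each observable.

*Proof of Theorem 3.1.* Fix $(F,\hat\theta_F)$. We may assume that its risk is finite somewhere. Since the states have full rank, the observables $\Lambda_a=\int\hat\theta_{F,a}\,dF$, $a=1,\dots,N$, are then well defined. Expanding $\int(\hat\theta_{F,a}-\Lambda_a)\,dF\,(\hat\theta_{F,a}-\Lambda_a)\ge0$ gives $\int\hat\theta_{F,a}^2\,dF\ge\Lambda_a^2$. Hence
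$$R(\hat\theta_F,\theta)\ge\sum_a\operatorname{Tr}\big[(\Lambda_a-\theta_a\mathbb 1)^2\rho(\theta)^{\otimes n}\big]\ge\sum_a\mathbb E_{\rho(\theta)}(\hat\Lambda_a-\theta_a)^2 .$$
The right-hand side is the risk of the estimator $(\hat\Lambda_1,\dots,\hat\Lambda_N)$, which does not depend on $\theta$. ∎

Theorem 3.2 is proved in Appendix B. We outline the argument here.

*Proof sketch.* We obtain $\hat A$ from a Wick-ordered polynomial in the outcome, and show that it is unchanged when $A$ is padded with identities. This lets us split $A$, at any given state, into centred parts acting on $m=0,\dots,n$ copies. The second moment of the $m$-copy part is a sum over graphs made of paths and cycles. We bound each graph by the Cauchy–Schwarz inequality and count the graphs with a generating function. Under (2), the resulting series in $m$ is dominated by a geometric one. ∎

For $n=1$, Theorem 3.2 follows, up to the constant, from the second-moment formulas of Refs. [7, 8]. Using that bound on order $n$ separate batches would cost order $n\lambda^{-2/3}$ copies. The exponent $1/2$ comes from treating all orders in one collective measurement.

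This exponent has a simple origin. Consider a coherence $|a\rangle\langle b|$ between eigenvalues $\rho_a$ and $\rho_b$ of the state. A measurement of its real or imaginary part has variance of order $\rho_a+\rho_b$. An observable that pairs $|a\rangle\langle b|$ on one copy with $|b\rangle\langle a|$ on another pays only $\sqrt{\rho_a\rho_b}$ per copy. The ratio of the two can be of order $\lambda^{-1/2}$.

As an example, take the Mach–Zehnder state $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$ with depolarising noise of strength $p\in(0,1)$. It has no optimal measurement for any number of copies [1]. Yet, for $n\ge\sqrt{2/p}$, the measurement $W_k$ on $\lceil150n\sqrt{2/p}\,\rceil$ copies is at least as good as every measurement on $n$ copies.

Theorem 3.1 cannot be obtained by exactly re-preparing the state. If a measure-and-prepare channel mapped $\rho^{\otimes k}$ to $\rho^{\otimes n}$ on $\mathcal S_\lambda$ with $p<1$, this polynomial identity would extend to all states. Finitely many copies would then determine an unknown pure state exactly, which is impossible.

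Theorem 3.2 also has consequences beyond least-squares loss. The first concerns any task with one correct answer.

**Corollary 3.1.** *Assume (2), and let $\{F_b\}$ be a measurement on $n$ copies with finitely many outcomes. There is a function $\hat b$ of the outcome of $W_k$ such that, for every $\rho\in\mathcal S_\lambda$ and every $a$,*
$$\mathbb P_\rho(\hat b\ne a)\le4\operatorname{Tr}[(\mathbb 1-F_a)\rho^{\otimes n}].$$

*Proof.* Let $\hat b$ maximise $\hat F_b$. If $\hat b\ne a$, then $\sum_b(\hat F_b-\delta_{ab})^2\ge1/2$. Since $\sum_b(F_b-\delta_{ab}\mathbb 1)^2\le2(\mathbb 1-F_a)$, the claim follows from Theorem 3.2(ii) and Markov's inequality. ∎

The second compares the outcome with $n$ copies that have not been measured at all.

**Corollary 3.2.** *Assume (2). For priors $\pi_0,\pi_1$ on $\mathcal S_\lambda$, let $\omega_i=\int\rho^{\otimes n}d\pi_i$, and let $P_i$ be the outcome distribution of $W_k$ averaged over $\pi_i$. Then the relative entropies satisfy $D(\omega_1\|\omega_0)\le D(P_1\|P_0)$.*

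*Proof.* Interpolate linearly to define $\pi_t$, $\omega_t$ and $P_t$, and put $X=\omega_1-\omega_0$. In an eigenbasis of $\omega_t$, the second derivative of $D(\omega_t\|\omega_0)$ is the sum of the $|X_{ab}|^2$, each divided by the logarithmic mean of the two eigenvalues. This mean is at least the geometric mean. So the second derivative is at most $J=\operatorname{Tr}(AX)$, where $A=\omega_t^{-1/2}X\omega_t^{-1/2}$.

The map $\omega\mapsto\operatorname{Tr}(A\sqrt\omega A\sqrt\omega)$ is concave [11] and equals $J$ at $\omega_t$. Theorem 3.2 therefore gives $J\ge\int\hat A^2dP_t$ and $J=\int\hat A\,d(P_1-P_0)$. By Cauchy–Schwarz, $J\le\int(P_1-P_0)^2/P_t$, which is the second derivative of $D(P_t\|P_0)$. Both relative entropies vanish to first order at $t=0$, so integrating twice proves the claim. ∎

In other words, the classical record is *less noisy* than the $n$ quantum copies. The integration argument follows the classical one in Ref. [12]. In particular, the record's mutual information with any classical variable is at least the Holevo information of the $n$ copies.

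## 4 The Number of Copies Required

We now show that no measurement does substantially better than $W_k$, even if it is designed for ordinary state estimation alone.

**Theorem 4.1.** *Let $0<p=d\lambda\le1/2$. Let $\rho(\theta)$ be any parameterised state whose range is $\mathcal S_\lambda$, for example the Bloch-vector parameterisation. If a measurement on $k$ copies is $n$-optimal, then*
$$k\ge\tfrac1{150}\max\big\{n\sqrt d,\ (nd)^{2/3}\big\}.$$

*Proof sketch.* Priors concentrated at one point show that an $n$-optimal measurement must achieve every $\chi^2$-divergence that is achievable on $n$ copies. Near the maximally mixed state, a Fisher-information argument of Chen, Li and Liu [13] gives the second term. For the first term, we rotate a depolarised pure state in a random direction. An $n$-copy strategy that knows the direction can use the paired coherences described above. A fixed measurement cannot do so for most directions. The details are in Appendix C. ∎

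Let $k^*$ be the least number of copies on which this model has an $n$-optimal measurement. For fixed $p\in(0,1/2]$, Theorems 3.1 and 4.1 give
$$k^*=\Theta\big(n\sqrt d+(nd)^{2/3}\big)\qquad\text{for all }n\ge1,\ d\ge2. \tag{3}$$
Entanglement is needed to attain (3). For separable measurements, the Gill–Massar inequality [14] and Eq. (12) below force $k\ge n(d+1)$.

The dependence on the noise is also nearly optimal, in every dimension.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $0<d\lambda\le1/2$. If a measurement on $k$ copies is $n$-optimal for every parameterised state with values in $\mathcal S_\lambda$, then*
$$k\ge\frac{c\,n}{\sqrt\lambda\,\log(1/\lambda)}.$$

The proof is in Appendix C. Letting $\lambda\to0$ shows that the noise assumption cannot be dropped: for $n\ge2$, no measurement on finitely many copies is $n$-optimal for all parameterised states.

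## 5 Approximately Optimal Measurements

Ref. [1] relaxes optimality in three ways: by excluding a small set of parameters, by allowing a multiplicative error, or by allowing an additive error. We relate each to our results.

The map $A\mapsto\hat A$ does not depend on $\lambda$. Hence, for any parameterised state, our estimator satisfies (1) at all those $\theta$ for which $\rho(\theta)\in\mathcal S_\lambda$, provided (2) holds. For the full state space with its Bloch parameters, the excluded fraction of the volume is $1-(1-d\lambda)^{d^2-1}\le d^3\lambda$.

Call a measurement *$\eta$-multiplicatively $n$-optimal* if (1) holds with its right-hand side multiplied by $1+\eta$.

**Theorem 5.1.** *Suppose that two values $\rho,\sigma$ of a parameterised state do not commute. Put $\Phi=\|\sqrt\rho\sqrt\sigma\|_1$ and $Q=\operatorname{Tr}\sqrt\rho\sqrt\sigma$. Then $0<Q<\Phi<1$. Every $\eta$-multiplicatively $n$-optimal measurement on $k$ copies satisfies*
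$$1+\eta\ge\frac cn\,\frac{\Phi^k}{Q^n},$$
*where $c>0$ depends only on $\rho$ and $\sigma$.*

For $k=n$, the error grows exponentially. Ref. [1] anticipated approximately optimal measurements for many copies of a pure state whose quantum Fisher information is attainable. Theorem 5.1 rules this out in the multiplicative sense. It also shows that only classical states have $n$-optimal measurements on $(1+o(1))n$ copies.

Finally, the factor $\sqrt d$ is not an artefact of comparing risks exactly. A model-independent measurement needs it even if a constant additive error in a probability is tolerated.

**Theorem 5.2.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $d\ge3$ and $0<d\lambda\le1/2$, and let $M$ be a measurement on $k\le cn\sqrt d$ copies. Then there are two subsets of $\mathcal S_\lambda$ that a measurement on $n$ copies distinguishes with worst-case error probability at most $1/100$, while every test based on $M$ has worst-case error probability at least $1/3$.*

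Both theorems are proved in Appendix D.

## 6 Conclusion

We have shown that, for states with eigenvalues bounded away from zero, the absence of optimal measurements costs only a factor in the number of copies that stays bounded as $n$ grows. One measurement then serves every model, prior and least-squares estimator. At fixed depolarising noise, Eq. (3) gives the required number of copies up to constant factors.

Several questions remain. For weak noise and large $n$, our bounds differ by a factor of at most order $\log(1/\lambda)$, and we do not know which is closer to the truth. We have not optimised the constants or studied the computational cost of evaluating $\hat A$. It would also be useful to know how many copies can be saved by tailoring the measurement to a model with few parameters.

## A Young Diagrams and Centred Operators

This appendix collects two tools. From now on, $\varrho=\rho^{\otimes k}$.

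Under permutations of the copies, $(\mathbb C^d)^{\otimes k}$ splits into isotypic components labelled by Young diagrams $\xi$ with $k$ boxes. Let $\Pi_r$ project onto those with exactly $r$ rows, and let $\ell=\sum_rr\Pi_r$. These operators commute with every permutation-invariant operator. We use two standard facts.

(a) Let $\operatorname{cyc}(\pi)$ be the number of cycles of a permutation $\pi$. The operator $\Omega_r=\sum_{\pi\in S_k}r^{\operatorname{cyc}(\pi)}\pi$ acts on the component $\xi$ as $\prod_{(a,b)\in\xi}(r+b-a)$, where $a$ is the row and $b$ the column of a box [15]. In particular, it is positive definite on the range of $\Pi_r$. The sum of all transpositions acts as $\sum_{(a,b)\in\xi}(b-a)$.

(b) In the state $\varrho$, the observable $\ell$ is distributed as the length of the longest strictly decreasing subsequence of $k$ letters drawn independently from the spectrum of $\rho$ [16].

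**Lemma A.1.** *For every $\rho$ and $m\ge1$, we have $\mathbb E\ell\le4\sqrt k$ and $(\mathbb E\ell^{2m})^{1/2m}\le4\sqrt k+2m$.*

*Proof.* By (b) and a union bound, $\mathbb P(\ell\ge t)\le k^t/t!^2$. Hence
$$\mathbb Ee^\ell\le\sum_t(ek)^t/t!^2\le e^{2\sqrt{ek}}\le e^{4\sqrt k}.$$
Jensen's inequality gives the first claim. Since $x_+^{2m}\le(2m)!\,e^x$, we also have $\mathbb E(\ell-4\sqrt k)_+^{2m}\le(2m)!\le(2m)^{2m}$, which gives the second. ∎

Now fix a full-rank $\rho$. The map $X\mapsto\operatorname{Tr}(\rho X)\mathbb 1$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_\rho$. An operator is *centred* in a tensor factor if this projection, applied to that factor, annihilates it. Every operator $C$ on $j$ copies has an orthogonal (Hoeffding) decomposition
$$C=\sum_{S\subseteq\{1,\dots,j\}}C_S\otimes\mathbb 1_{S^c},$$
where $C_S$ acts on the copies in $S$ and is centred in all of them [17].

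For $j\le k$, let $U(C)$ be the sum of the $(k)_j$ operators obtained by letting $C$ act on an ordered $j$-tuple of distinct copies among the $k$.

**Lemma A.2.** *If $C$ acts on $j\le k$ copies and is centred in $i$ of them, then*
$$\|U(C)\|_\rho\le(kj)^{i/2}(2k)^{j-i}\|C\|_\rho .$$

*Proof.* If $|S|=s$, then $U(C_S\otimes\mathbb 1)=(k-s)_{j-s}U(C_S)$. Terms of $U(C_S)$ that act on different sets of copies are orthogonal, so
$$\|U(C_S)\|_\rho^2\le\tbinom ks s!^2\|C_S\|_\rho^2\le(kj)^s\|C\|_\rho^2 .$$
Only sets $S$ containing the $i$ centred factors occur. Summing $k^{j-s}(kj)^{s/2}$ over them gives $(kj)^{i/2}(k+\sqrt{kj})^{j-i}$, and $\sqrt{kj}\le k$. ∎

## B Proof of Theorem 3.2

We first construct the measurement and the estimators. We then bound the second moment for a centred observable, and finally sum over the Hoeffding decomposition.

Let $\gamma_r$ be the law of a $d\times r$ matrix $y$ of independent standard complex Gaussians. We also view $y$ as a vector $|y\rangle\in\mathbb C^d\otimes\mathbb C^r$, so that $yy^\dagger$ is a partial trace of $|y\rangle\langle y|$. The measurement has outcomes $(r,y)$ and is defined by
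$$W_k(r,dy)=\Pi_r\,\Omega_r^{-1}\,(yy^\dagger)^{\otimes k}\,\gamma_r(dy),$$
with the inverse taken on the range of $\Pi_r$. The factors commute, so this is positive.

For an operator $C$ on $j$ copies, define
$$g_C(y)=\operatorname{Tr}[C(yy^\dagger)^{\otimes j}],\qquad H_C=e^{-\Delta}g_C,\qquad\Delta=\sum_{a,\alpha}\frac{\partial^2}{\partial y_{a\alpha}\,\partial\bar y_{a\alpha}} .$$
Thus $H_C$ is the Wick ordering of $g_C$. It is real if $C$ is Hermitian.

We use Wick's theorem [18] in two forms. A *contraction* replaces a pair $y_{a\alpha},\bar y_{b\beta}$ by $\delta_{ab}\delta_{\alpha\beta}$. For polynomials $f$ and $g$:

- The integral $\int(e^{-\Delta}f)\,g\,d\gamma_r$ is the sum of all complete contractions of $fg$ in which no two variables of $f$ are paired.
- The product $(e^{-\Delta}f)(e^{-\Delta}g)$ equals $e^{-\Delta}$ applied to the sum of all partial contractions between $f$ and $g$, including the empty one.

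**Lemma B.1.** *If $C$ acts on $j\le k$ copies and $P_{\rm sym}$ projects onto the symmetric subspace of $(\mathbb C^d\otimes\mathbb C^r)^{\otimes k}$, then*
$$\int H_C\,|y\rangle\langle y|^{\otimes k}\,\gamma_r(dy)=k!\,U(C)P_{\rm sym}, \tag{4}$$
$$\int H_C\,W_k(r,dy)=\Pi_rU(C). \tag{5}$$

*Proof.* Both sides of (4) are supported on the symmetric subspace. It therefore suffices to compare their expectations in $|\psi\rangle^{\otimes k}$ for unit vectors $\psi$. By Wick's theorem,
$$\int H_C\,|\langle y|\psi\rangle|^{2k}d\gamma_r=(k)_j^2\,(k-j)!\,g_C(\psi)=k!\,(k)_j\,g_C(\psi),$$
as required. Tracing out the factors $\mathbb C^r$ turns $k!P_{\rm sym}$ into $\Omega_r$, which gives (5). ∎

The case $j=0$ shows that $W_k$ is normalised.

Given $r$ and $v=y/\|y\|_2$, the variable $\|y\|_2^2$ has a Gamma distribution of shape $k+dr$, whatever the state. We may therefore define the estimator
$$\hat C=\mathbb E[H_C\mid r,v]/(k)_j. \tag{6}$$
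It is linear in $C$ and is unchanged when the tensor factors of $C$ are permuted. By (5), it satisfies Theorem 3.2(i).

**Lemma B.2.** *If $C$ acts on $j<k$ copies, then $\widehat{C\otimes\mathbb 1}=\hat C$. In particular, $\hat{\mathbb 1}=1$.*

*Proof.* Fix $r$, and let $\delta(v)$ be the difference of the two estimators. It is a sum of polynomials of bidegree $(i,i)$ in $(v,\bar v)$, with $i\le k$. Since $v$ is a unit vector, $\delta(v)=\langle v|^{\otimes k}Z|v\rangle^{\otimes k}$ for some operator $Z$.

We have $U(C\otimes\mathbb 1)/(k)_{j+1}=U(C)/(k)_j$. So (4) and (6) give $\int\delta(v)\,|y\rangle\langle y|^{\otimes k}d\gamma_r=0$. Taking the trace against $Z^\dagger$ yields $\int|\delta(v)|^2\|y\|_2^{2k}d\gamma_r=0$, and so $\delta=0$. ∎

The next lemma is the main estimate.

**Lemma B.3.** *Let $\rho\in\mathcal S_\lambda$ and $1\le m\le k/2$. If the observable $B$ acts on $m$ copies and is centred in all of them, then*
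$$\mathbb E_\rho H_B^2\le m!\left[\frac{30\,(3m+4\sqrt k+2k\sqrt\lambda)}{\lambda}\right]^m\|B\|_\rho^2 .$$

*Proof.* Work in an eigenbasis of $\rho$, with eigenvalues $\rho_a$. Then
$$g_B=\sum_{\vec a,\vec b}B_{\vec a\vec b}\prod_{t=1}^m\sum_{\alpha_t=1}^r\bar y_{a_t\alpha_t}y_{b_t\alpha_t},\qquad\|B\|_\rho^2=\sum_{\vec a,\vec b}|B_{\vec a\vec b}|^2\prod_{t=1}^m\sqrt{\rho_{a_t}\rho_{b_t}} .$$

*Expansion into graphs.* Expand $H_BH_B$ by Wick's theorem. Draw $m$ left vertices for the tensor factors of the first $B$, and $m$ right vertices for those of the second. Draw an edge $s\to t$ when the $y$ at $s$ is contracted with the $\bar y$ at $t$. The partial contractions then correspond to the directed bipartite graphs $\Gamma$ whose in-degrees and out-degrees are all at most one.

The components of $\Gamma$ are directed cycles and directed paths. Suppose that there are $c$ cycles and $j$ paths, and that $i$ of the paths are isolated vertices. Then $c\le m$, $j\le2m\le k$, and there are $2m-j$ edges.

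The index $\alpha$ is constant on each component. A cycle therefore contributes a factor $r$, and a path from $s$ to $t$ leaves the factor $\sum_\alpha\bar y_{a_s\alpha}y_{b_t\alpha}$. So the contraction equals $r^cg_{B_\Gamma}$. Here $B_\Gamma$ is the operator on $j$ copies, one for each path, obtained from $B\otimes B$ by setting $b_s=a_t$ on each edge $s\to t$ and summing. It does not depend on $r$. By (5), and since $\ell$ commutes with $\varrho$,
$$\mathbb E_\rho H_B^2=\sum_\Gamma\operatorname{Tr}[\varrho\,\ell^c\,U(B_\Gamma)]\le\sum_\Gamma\|\ell^c\|_\rho\,\|U(B_\Gamma)\|_\rho. \tag{7}$$

*One graph.* By Lemma A.1, $\|\ell^c\|_\rho=(\mathbb E\ell^{2c})^{1/2}\le\bar\ell^{\,c}$, where $\bar\ell=4\sqrt k+2m$.

Each summed index of $B_\Gamma$ occurs once in each copy of $B$. In $\|B\|_\rho^2$, that index carries a weight $\sqrt{\rho_a}\ge\sqrt\lambda$. The free indices carry the same weights in $\|B_\Gamma\|_\rho^2$ as in $\|B\|_\rho^2$. Cauchy–Schwarz over the summed indices thus gives
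$$\|B_\Gamma\|_\rho\le\lambda^{-(2m-j)/2}\|B\|_\rho^2 .$$
Moreover, $B_\Gamma$ is centred in the $i$ factors that come from isolated vertices. Put $K=2k\sqrt\lambda$, and note that $kj\lambda\le Km$. Lemma A.2 and (7) now give
$$\mathbb E_\rho H_B^2\le\lambda^{-m}\,\Sigma\,\|B\|_\rho^2,\qquad\Sigma=\sum_\Gamma\bar\ell^{\,c}\,(Km)^{i/2}K^{j-i}. \tag{8}$$

*Counting the graphs.* Mark left and right vertices by variables $u$ and $w$. The exponential generating functions of cycles, isolated vertices and longer paths are, respectively,
$$\log\frac1{1-uw},\qquad u+w,\qquad\frac{uw(2+u+w)}{1-uw}.$$
By the exponential formula, $\Sigma/m!^2$ is the coefficient of $u^mw^m$ in
$$\exp\Big(\bar\ell\log\frac1{1-uw}+\sqrt{Km}\,(u+w)+K\,\frac{uw(2+u+w)}{1-uw}\Big).$$
All coefficients of this series are non-negative. Put $T=4(m+\bar\ell+K)$ and evaluate it at $u=w=\sqrt{m/T}\le1/2$. The exponent is at most
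$$4(\bar\ell+K)\,m/T+2m\sqrt{K/T}\le2m .$$
Hence $\Sigma\le m!^2(T/m)^me^{2m}\le m!\,(e^2T)^m$. Since $4e^2<30$, the lemma follows from (8). ∎

*Proof of Theorem 3.2(ii).* Symmetrising $A$ over the copies leaves $\hat A$ unchanged and does not increase $\|A\|_\rho$. So assume that $A$ is symmetric. Its Hoeffding component on any set of $m$ copies is then one centred observable $A_m$, and $A_0=\operatorname{Tr}(A\rho^{\otimes n})$. Orthogonality and Lemma B.2 give
$$\|A\|_\rho^2=\sum_{m=0}^n\binom nm\|A_m\|_\rho^2,\qquad\hat A=\sum_{m=0}^n\binom nm\hat A_m .$$

Let $\kappa=30(3n+4\sqrt k+2k\sqrt\lambda)/\lambda$. Condition (2) implies $k\ge2n$. By (6), Jensen's inequality and Lemma B.3,
$$\mathbb E_\rho\hat A_m^2\le\frac{m!\,\kappa^m}{(k)_m^2}\|A_m\|_\rho^2\qquad(1\le m\le n).$$
The triangle inequality in $L^2$, followed by Cauchy–Schwarz, gives
$$\mathbb E_\rho(\hat A-A_0)^2\le\Big(\sum_{m=1}^n\frac{(n)_m\,\kappa^m}{(k)_m^2}\Big)\big(\|A\|_\rho^2-A_0^2\big). \tag{9}$$
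Since $k\ge2n$, we have $1-t/n\le(1-t/k)^2$ for $t\ge0$. So the $m$th term of the sum is at most $q^m$, where, by (2),
$$q=\frac{n\kappa}{k^2}=\frac{90n^2}{k^2\lambda}+\frac{120n}{k^{3/2}\lambda}+\frac{60n}{k\sqrt\lambda}\le\frac{90}{150^2}+\frac{120}{150^{3/2}}+\frac{60}{150}<\frac12 .$$
The sum in (9) is therefore less than one. Adding $A_0^2=(\mathbb E_\rho\hat A)^2$ to both sides completes the proof. ∎

## C Proofs of the Lower Bounds

Write the measurement $M$ as $E_x\,dx$, where $E_x\ge0$ is non-zero and $dx$ is a scalar measure. For a full-rank state $\rho$, put
$$P(x)=\operatorname{Tr}(E_x\varrho),\qquad\tau_x=\frac{\sqrt\varrho\,E_x\sqrt\varrho}{P(x)},\qquad I_M(Z)=\int\frac{(\operatorname{Tr}E_xZ)^2}{P(x)}\,dx .$$
Each $\tau_x$ is a state, and $\int P(x)\tau_x\,dx=\varrho$.

**Lemma C.1.** *Let $M$ be $n$-optimal, and let $\rho=\rho(\theta_0)$ have full rank. Let $\theta_j=\theta_0+t_je\in\Theta$ for $j=1,\dots,J$, where $e$ is a unit vector and $t_j>0$. For $c_j>0$, put $Z_m=\sum_jc_j[\rho(\theta_j)^{\otimes m}-\rho^{\otimes m}]$. Then every non-zero observable $A$ on $n$ copies satisfies*
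$$I_M(Z_k)\ge\frac{(\operatorname{Tr}AZ_n)^2}{\operatorname{Tr}(A^2\rho^{\otimes n})}. \tag{10}$$

*Proof.* Give weight $1$ to $\theta_0$ and weight $\epsilon c_j/t_j$ to $\theta_j$. For a measurement with outcome densities $P_0,\dots,P_J$, the posterior mean minimises the weighted risk. The minimum is
$$\epsilon\sum_jc_jt_j-\epsilon^2\int\frac{(\sum_jc_jP_j)^2}{P_0+\epsilon\sum_j(c_j/t_j)P_j}.$$
This is no larger for $M$ than for any measurement $F$ on $n$ copies. Compare the two integrals, let $\epsilon\to0$, and subtract $(\sum_jc_j)^2$. This gives $I_M(Z_k)\ge I_F(Z_n)$. Now take $F$ to be the spectral measurement of $A$ and apply Cauchy–Schwarz. ∎

We will use the following states and observables several times. Put $\mu=1-p+\lambda$. For a unit vector $u\perp|0\rangle$ and $s\in[0,1]$, let
$$\rho_*=\lambda\mathbb 1+(1-p)|0\rangle\langle0|,\qquad\sigma_u=\lambda\mathbb 1+(1-p)|\phi_u\rangle\langle\phi_u|,\qquad|\phi_u\rangle=\sqrt{1-s}\,|0\rangle+\sqrt s\,|u\rangle .$$
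Let $A_u$ be the sum of $|0u\rangle\langle u0|+|u0\rangle\langle0u|$ over all unordered pairs of the $n$ copies. Different pairs are uncorrelated in the state $\rho_*^{\otimes n}$, and direct calculation gives
$$\begin{aligned}\operatorname{Tr}(A_u\rho_*^{\otimes n})&=0,\\ \operatorname{Tr}(A_u^2\rho_*^{\otimes n})&=n(n-1)\mu\lambda,\\ \operatorname{Tr}(A_u\sigma_u^{\otimes n})&=n(n-1)(1-p)^2s(1-s).\end{aligned} \tag{11}$$

Theorem 4.1 follows from the next two lemmas. For $n=1$ the first suffices, since $\sqrt d\le d^{2/3}$.

**Lemma C.2.** *Under the assumptions of Theorem 4.1, $k\ge(3nd/16)^{2/3}$.*

*Proof.* Take $\rho=\mathbb 1/d$ and a traceless Hermitian $H$ with $\|H\|_2=1$. Apply Lemma C.1 to the single state $\rho+\epsilon H$ with $c_1=1/\epsilon$, taking $A$ to be the sum of $H$ over the $n$ copies. Letting $\epsilon\to0$ gives the Fisher-information inequality
$$d^2\int P(x)\,[\operatorname{Tr}\tau_xU(H)]^2dx\ge nd. \tag{12}$$
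Let $G_x$ be the sum of the $k$ single-copy marginals of $\tau_x$. Summing (12) over an orthonormal basis of traceless Hermitian matrices gives
$$\int P(x)\|G_x\|_2^2\,dx-\frac{k^2}d\ge\frac{n(d^2-1)}d\ge\frac34nd .$$

We bound the left-hand side as in Ref. [13]. The weights of the component $\xi$ lie in the convex hull of the permutations of $(\xi_1,\dots,\xi_d)$. So, on that component, $U(H)^2\le\sum_a\xi_a^2$ for every Hermitian $H$ with $\|H\|_2=1$. Taking $H$ proportional to $G_x$ and averaging over $x$ shows that $\int P(x)\|G_x\|_2^2dx\le\mathbb E_\rho\sum_a\xi_a^2$.

If $\xi'_b$ are the column lengths, then
$$\sum_a\xi_a^2=2\sum_{(a,b)\in\xi}(b-a)+\sum_b\xi_b'^2 .$$
By fact (a), the first term has mean $k(k-1)/d$. The second is at most $k\ell$. Lemma A.1 now gives $4k^{3/2}\ge3nd/4$. ∎

**Lemma C.3.** *Under the assumptions of Theorem 4.1, if $n\ge2$ then $k\ge n\sqrt d/150$.*

*Proof.* Take $\rho=\rho_*$ and $s=p/(10k)\le1/20$. Put $I_u=I_M(\sigma_u^{\otimes k}-\varrho)$. By (10) and (11), every $u$ satisfies
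$$I_u\ge\frac{n(n-1)(1-p)^4s^2(1-s)^2}{\mu\lambda}\ge\frac{n^2pd}{3600k^2}.$$
It suffices to show that $\mathbb E_uI_u\le6p$ for uniformly random $u$, since $6\cdot3600<150^2$.

Let $X=\rho^{-1/2}\sigma_u\rho^{-1/2}$, so that $1+I_u=\int P(x)(\operatorname{Tr}\tau_xX^{\otimes k})^2dx$. The operator $X$ is the identity outside the span of $|0\rangle$ and $|u\rangle$. On that span it has determinant one, and
$$X_{00}=1-(1-p)s/\mu\in[1-s,1],\qquad X_{0u}=(1-p)\sqrt{s(1-s)/(\mu\lambda)} .$$
For $z\perp|0\rangle$, put $N_z=\mathbb 1+|z\rangle\langle0|$, and let $\beta=X_{0u}/X_{00}$. On the span, $X=N_{\beta u}\operatorname{diag}(X_{00},X_{00}^{-1})N_{\beta u}^\dagger$. Hence
$$X\le\frac{N_{\beta u}N_{\beta u}^\dagger}{1-s},\qquad\beta^2\le\frac s{\lambda(1-s)}\le\frac{d-1}{4k}. \tag{13}$$

Fix a state $\tau$ and put $V(z)=\sqrt\tau\,N_z^{\otimes k}$, a holomorphic polynomial in $z$. Let $\zeta,\zeta'$ be independent centred complex Gaussian vectors in $|0\rangle^\perp$, with variance $1/(4k)$ per coordinate. By phase invariance, the homogeneous parts of $V\otimes V$ are orthogonal both for $\beta u$ and for $\zeta$. By (13) and Jensen's inequality, $\mathbb E\|\zeta\|^{2j}\ge\beta^{2j}$ for all $j$. Therefore
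$$\mathbb E_u\|V(\beta u)\|_2^4\le\mathbb E\|V(\zeta)\otimes V(\zeta)\|_2^2 .$$
By holomorphy, $V(\zeta)\otimes V(\zeta)=\mathbb E_{\zeta'}[V(z)\otimes V(z')]$, where $z=\zeta+\zeta'$ and $z'=\zeta-\zeta'$. These vectors are independent, with variance $1/(2k)$ per coordinate. Jensen's inequality gives
$$\mathbb E_u\|V(\beta u)\|_2^4\le(\operatorname{Tr}\tau B)^2\le\operatorname{Tr}\tau B^2,\qquad B=\mathbb E\,(N_zN_z^\dagger)^{\otimes k}.$$
This step is a case of Janson's holomorphic hypercontractivity [18]. Combining it with (13) yields
$$1+\mathbb E_uI_u\le(1-s)^{-2k}\operatorname{Tr}\varrho B^2 .$$

Phase invariance of $z$ shows that $B$ commutes with $\varrho$. Thus
$$\operatorname{Tr}\varrho B^2=\|B\|_\rho^2=\mathbb E\langle N_zN_z^\dagger,N_{z'}N_{z'}^\dagger\rangle_\rho^k=\mathbb E(a+b)^k,$$
where
$$a=1+\lambda\|z\|^2+\lambda\|z'\|^2+\lambda^2|\langle z|z'\rangle|^2,\qquad b=2\sqrt{\mu\lambda}\operatorname{Re}\langle z|z'\rangle .$$
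We have $1\le a\le e^{\lambda(\|z\|^2+\|z'\|^2)}$. Replacing $z'$ by $-z'$ fixes $a$ and changes the sign of $b$. Hence
$$\mathbb E(a+b)^k\le\mathbb E\,a^k\cosh(kb)\le\mathbb E\,e^{k\lambda(\|z\|^2+\|z'\|^2)+kb}=\Big[\big(1-\tfrac\lambda2\big)^2-\tfrac{\mu\lambda}4\Big]^{-(d-1)}\le\frac1{1-5p/4}.$$
Finally, $(1-s)^{-2k}\le(1-p/5)^{-1}$. For $p\le1/2$ this gives $\mathbb E_uI_u\le1.45p/(1-1.45p)\le6p$. ∎

*Proof of Theorem 4.2.* In this proof, $C$ denotes absolute constants. Take $\rho=\rho_*$ and put $\nu=\lambda/\mu\in[\lambda,1/3]$. Let $SU(2)$ act on the span of $|0\rangle$ and $|1\rangle$, and let $L=U(|1\rangle\langle0|)$. Then $\varrho L=\nu L\varrho$.

The $k$ copies decompose into irreducible representations with bases $|g\rangle$, $0\le g\le J$, where $J\le k$. On each of them,
$$\varrho\propto\nu^g,\qquad LL^\dagger=g(J-g+1),\qquad L^\dagger L=(g+1)(J-g).$$
Let $G$ be the observable with value $g$. In the state $\varrho$ we have $\mathbb P(G=g)\le\nu^g$, and so $\mathbb EG^j\le C\nu$ for $j=1,2,3$.

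Define
$$\omega=L\varrho L^\dagger+k\varrho\le k(1+G/\nu)\varrho,\qquad Z_k=[[L,\varrho],L^\dagger]=(1-\nu)[L\varrho,L^\dagger].$$
We have $[L\varrho,L^\dagger]=(1-\nu)L\varrho L^\dagger-[L^\dagger,L]\varrho$, and $[L^\dagger,L]$ has norm at most $k$ and commutes with $\varrho$. Therefore
$$-\omega\le Z_k\le\omega,\qquad[L\varrho,L^\dagger]\ge(1-\nu)\omega-2k\varrho. \tag{14}$$

For an operator $Z$, let $\langle Z\rangle=\operatorname{Tr}[E_xV^{\otimes k}ZV^{\dagger\otimes k}]$, a function of $x$ and $V\in SU(2)$. Integrals below are over $dx$ and normalised Haar measure, so $\int\langle Z\rangle=\operatorname{Tr}Z$. Put
$$f=\langle\varrho\rangle,\quad a=\langle L\varrho\rangle,\quad h=\langle\omega\rangle,\quad Y=\frac h{kf}\ge1,\quad m_q=\int fY^q .$$
We bound $m_2$ from below and from above.

*Lower bound.* Let $\rho_w$ be $\rho$ conjugated by $\exp(w|1\rangle\langle0|-\bar w|0\rangle\langle1|)$. Then
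$$Z_k=\partial_w\partial_{\bar w}\,\rho_w^{\otimes k}\big|_{w=0}=\lim_{t\to0}\frac1{4t^2}\sum_{w=\pm t,\pm it}(\rho_w^{\otimes k}-\varrho).$$
Label $\rho$ and these four states by $\theta=0,\dots,4$. Apply Lemma C.1 with $A=A_{|1\rangle}$ and let $t\to0$. By (11), the right-hand side of (10) tends to $n(n-1)(1-p)^4/(\mu\lambda)$. The same holds after conjugating the model by any $V$. Averaging over $V$ and using (14),
$$\frac{n(n-1)}{16\lambda}\le\int\frac{\langle Z_k\rangle^2}f\le k^2m_2. \tag{15}$$

*Upper bound.* Let $\mathcal D$ be the complexified left-invariant vector field on $SU(2)$ for which $\mathcal D\langle Z\rangle=\langle[Z,L^\dagger]\rangle$. Then $\mathcal Df=(1-\nu)\bar a$. Cauchy–Schwarz gives $|a|^2\le fh$ and $|\mathcal Dh|^2\le2h\langle L\omega L^\dagger+L^\dagger\omega L\rangle$. Hence
$$\int\frac{|\mathcal Dh|^2}h\le2k^2\,\mathbb E[(1+G/\nu)(2G+1)]\le Ck^2 .$$
Let $\epsilon=1/\log(1/\lambda)\in(0,1)$ and $q=2-\epsilon$. Using (14) and integrating by parts,
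$$\begin{aligned}(1-\nu)k\,m_q-2k\,m_{q-1}&\le\int Y^{q-1}\mathcal Da\\&=(q-1)\int Y^{q-1}a\Big(\frac{\mathcal Df}f-\frac{\mathcal Dh}h\Big)\\&\le(q-1)(1-\nu)k\,m_q+Ck\sqrt{m_{2q-2}} .\end{aligned}$$
Since $m_{q-1}\le\sqrt{m_{2q-2}}\le\sqrt{m_q}$, this gives $m_q\le C/\epsilon^2$.

Jensen's inequality gives $m_3\le\mathbb E(1+G/\nu)^3\le C\lambda^{-2}$. By Hölder's inequality,
$$m_2\le(m_q\,m_3^\epsilon)^{1/(1+\epsilon)}\le C\log^2(1/\lambda).$$
Together with (15), this proves the theorem. ∎

## D Proofs for Approximately Optimal Measurements

*Proof of Theorem 5.1.* If $Q=\Phi$, then $\sqrt\rho\sqrt\sigma$ is positive semi-definite, so the states commute. If $Q=0$, their supports are orthogonal, and if $\Phi=1$, they are equal. Hence $0<Q<\Phi<1$.

Give the two parameter values weights $1$ and $t$, and divide all risks by the squared distance between them. If $P_0,P_1$ are the outcome densities of the measurement, its least weighted risk is $\int tP_0P_1/(P_0+tP_1)$.

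Put $Q_s=\operatorname{Tr}\rho^{1-s}\sigma^s$. By the inequality of Ref. [19], the optimal test on $n$ copies has weighted error at most $t^sQ_s^n$ for every $s\in(0,1)$. Using this test as an estimator gives
$$\int\frac{tP_0P_1}{P_0+tP_1}\le(1+\eta)\,t^sQ_s^n .$$
Multiply by $t^{-3/2}$ and integrate over $t>0$. Take $s=\frac12+\frac1{4n}$ for $t<1$, and $s=\frac12-\frac1{4n}$ for $t>1$. The left-hand side becomes $\pi\int\sqrt{P_0P_1}$, which is at least $\pi\Phi^k$ because measurements do not decrease fidelity. Thus
$$\pi\Phi^k\le4n(1+\eta)\big(Q_{1/2+1/(4n)}^n+Q_{1/2-1/(4n)}^n\big).$$
The function $\log Q_s$ is Lipschitz on $[1/4,3/4]$. The last bracket is therefore at most a constant multiple of $Q^n$. ∎

*Proof of Theorem 5.2.* The task is a version of the vector-in-subspace problem [20]. Again $C$ denotes absolute constants.

Put $D=d-1$ and $h=\lfloor D/2\rfloor\ge D/3$. Let $P_+$ and $P_-$ be two mutually orthogonal rank-$h$ projectors on $|0\rangle^\perp$, conjugated by a common Haar-random $V\in SU(D)$. The two sets are $\{\sigma_u:u\in\operatorname{ran}P_\pm\}$, with $s=C_0/n\le1/2$ for a large constant $C_0$.

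*A test on $n$ copies.* Let $A=\sum_i\pm A_{u_i}$, where the $u_i$ run over orthonormal bases of the two ranges, with the corresponding signs. In the state $\sigma_u^{\otimes n}$, its mean is $\pm n(n-1)(1-p)^2s(1-s)$.

The observable $A$ is a sum, over pairs of copies, of an operator $S$ of norm one. The partial expectation $\operatorname{Tr}_2[(\mathbb 1\otimes\sigma_u)S]$ has norm at most $\sqrt s$. Disjoint pairs are uncorrelated, and pairs sharing one copy have covariance at most $s$. So the variance of $A$ is at most $n^3s+n^2$. By Chebyshev's inequality, the sign of $A$ errs with probability at most $C/C_0$. We fix $C_0$ so that this is at most $1/100$.

*Tests based on $M$.* Absorb the depolarising channel into $M$. After averaging over the phase of $u$, the state $|\phi_u\rangle^{\otimes k}$ is a mixture, over $j\sim\operatorname{Bin}(k,s)$, of fixed isometric images of $|u\rangle^{\otimes j}$.

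Fix $j$, and take $u$ uniformly in the range of $P=P_\pm$. Consider an outcome whose normalised effect on the symmetric subspace of $j$ copies is $\tau$. Its density, divided by its average over $V$, is $f_\tau/b_j$, where
$$f_\tau=\operatorname{Tr}\tau P^{\otimes j},\qquad b_j=\mathbb E_Vf_\tau=\prod_{i=0}^{j-1}\frac{h+i}{D+i}.$$
Note that $b_j\ge b_{j-1}/3$.

For $j\ge1$, let $T=\operatorname{Tr}_{2,\dots,j}[\tau(\mathbb 1\otimes P^{\otimes(j-1)})]\ge0$. The gradient of $f_\tau$ in $V$ has norm at most $j\|[P,T]\|_2\le2j\operatorname{Tr}T=2jf_{\tau'}$, where $\tau'$ is the marginal of $\tau$ on $j-1$ copies. The Poincaré inequality on $SU(D)$ states that $\operatorname{Var}f\le(C/D)\,\mathbb E\|\nabla f\|_2^2$ [21]. Therefore the numbers $a_j=\sup_\tau\mathbb E_Vf_\tau^2/b_j^2$ satisfy
$$a_0=1,\qquad a_j\le1+C_1j^2a_{j-1}/D$$
for an absolute constant $C_1$. By induction, $a_j-1\le2C_1j^2/D$ whenever $2C_1j^2\le D$.

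It follows that the outcome distribution is within expected total variation distance $Cj/\sqrt D$ of its average over $V$. For larger $j$ the same bound is trivial. The average over $V$ is the same for $P_+$ and $P_-$. Averaging over $j$, the two outcome distributions are thus at expected distance at most $Cks/\sqrt D$.

If $k\le cn\sqrt d$ with $c$ small enough, some $V$ makes this distance at most $1/3$. For that $V$, every test based on $M$ has average error probability, and hence worst-case error probability, at least $1/3$. ∎
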